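\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\g}{\hat g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Individual Convergence with Unknown Strong Convexity:\\
Tilted Primal-dual Averaging and a Threshold at Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-smooth strongly convex problems, primal-dual averaging makes the query points themselves converge at the optimal rate $O(1/(\mu t))$. It needs the modulus $\mu$, which is rarely known. We show that this knowledge can be dispensed with if and only if the stochastic subgradients have a bounded moment of order greater than two. We first introduce \textit{tilted primal-dual averaging} (T-PDA), which uses neither $\mu$, nor the horizon, nor function values. Under a $p$-th moment bound with $p>2$, the worst of all its queries from time $t$ on has expected error $O(1/(\mu t))$, and $O(1/\sqrt t)$ if the objective is only convex. We then prove that under a second moment bound, every method that is not given $\mu$ loses a factor $\Omega(\log t/(\log\log t)^2)$ in high dimension, although nothing is lost when $\mu$ is known. T-PDA matches this lower bound up to one factor of $\log\log t$.
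\end{abstract}

\section{Introduction}

Averaging enters subgradient methods in three places. Output averaging is applied to the iterates after they have been computed. Dual averaging (DA) is applied to the subgradients \citep{nesterov09}. Primal averaging (PA) is applied before the oracle is called, so that the point being queried is also the current solution \citep{ns15}. A guarantee on these query points is called \textit{individual convergence}.

\citet{shamir12} asked whether stochastic gradient descent (SGD) needs averaging to reach the rate $O(1/t)$ on strongly convex problems. With the usual stepsize, its last iterate has error $\Theta(\log t/t)$ \citep{sz13,harvey19}. A schedule tuned to the horizon removes the logarithm at the final step \citep{jain19}. No predetermined schedule removes it at all steps, in the convex case \citep{ks26} or in the strongly convex case \citep{defeo26}.

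PA avoids this obstruction. \citet{ns15} combined it with DA and obtained the optimal individual rate for convex functions. The anytime conversion of \citet{cutkosky19} and the SC-PDA method of \citet{tao21} do the same for strongly convex functions.

These strongly convex methods take the modulus $\mu$ as an input. An underestimate inflates the bound in proportion, and an overestimate voids it. Tao et al.\ close their paper by noting how little is known about choosing the parameters of averaging schemes. There are methods that adapt to $\mu$ \citep{jn14,ch22,jtz26}, but they try out wrong parameter values and give a guarantee only for selected points. Individual convergence forbids this, because each trial must itself be a nearly optimal solution. Can a method find the right scale without ever making a bad query?

The answer depends on the tails of the noise. Our contributions are the following.
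\begin{itemize}
\item We give a method, T-PDA, whose whole sequence of queries converges at the optimal rate for convex functions and for every modulus $\mu>0$ simultaneously. It needs a bounded moment of any order $p>2$, so it covers exact, bounded and Gaussian oracles. To our knowledge, such a guarantee was not available even for exact subgradients.
\item We prove that no method has this guarantee for $p=2$. The smallest possible loss is then $(\log t)^{1-o(1)}$. Thus the logarithmic factor that averaging was designed to remove comes back, and it now affects all first-order methods.
\end{itemize}

\section{Preliminaries and Notations}

We consider the problem
\begin{equation}
\min f(w),\quad \text{s.t. } w\in\Q,
\end{equation}
where $\Q\subset\mathbb R^d$ is a compact convex set of diameter $D>0$ and $f$ is convex. The norm is Euclidean, $P$ is the projection onto $\Q$, and $\log$ is the natural logarithm. We fix a minimizer $w_*$ and write $\Delta(w)=f(w)-f(w_*)$.

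A method chooses each query $w_t\in\Q$ as a measurable function of a random seed and the earlier answers $\g_1,\dots,\g_{t-1}$. Given the past, the law of $\g_t$ depends only on $w_t$.

\medskip\noindent{\bf Assumption 1.} The mean $\nabla f(w_t):=\E[\g_t\mid w_t]$ is a subgradient of $f$ at $w_t$. For some $p\in[2,\infty]$,
\[
\E[\|\g_t\|^p\mid w_t]^{1/p}\le G .
\]
For $p=\infty$ this means $\|\g_t\|\le G$. Methods may use $\Q$, $G$ and $p$. We write $\xi_t=\g_t-\nabla f(w_t)$.

\medskip\noindent{\bf Definition 1.} The function $f$ is $\mu$-strongly convex if, for all $u,w\in\Q$,
\[
f(w)\ge f(u)+\ip{\nabla f(u)}{w-u}+\frac\mu2\|w-u\|^2 .
\]

\noindent{\bf Definition 2.} The \textit{individual error} of a method at time $t$ is
\[
\cE(t)=\E\Big[\sup_{s\ge t}\big(f(w_s)-f(w_*)\big)\Big].
\]

A bound on $\cE(t)$ implies the usual bound on $\E\Delta(w_t)$. It also covers a user who stops at any data-dependent time after $t$. In particular, a method cannot meet the bound by hiding bad queries at random times. Proposition 1 shows that this stronger definition costs nothing when $\mu$ is known.

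Our benchmark is $\min\{GD/\sqrt t,\,G^2/(\mu t)\}$. This is the minimax order even for methods that know $\mu$ and the horizon and may query anywhere \citep{ny83,agarwal12}.

Except in the statements of the main results and in the lower bound, we rescale so that $G=D=1$. This replaces $\mu$ by $\mu D/G$. Then $\Delta\le1$ on $\Q$. Also $\mu\le2$, as one sees by adding the inequalities of Definition 1 at the two ends of a diameter. The analysis of T-PDA uses curvature only through
\begin{equation}\label{growth}
s\|w-w_*\|\le\Delta(w)+Bs^\nu\qquad(s>0,\ w\in\Q).
\end{equation}
This holds with $(\nu,B)=(1,1)$ for convex $f$, and with $(\nu,B)=(2,\frac1{2\mu})$ for $\mu$-strongly convex $f$. In both cases $B\ge1/4$.

\section{Related Work}

With weights $a_t=t$ and $A_t=\sum_{k\le t}a_k$, SC-PDA \citep{tao21} starts from $w_1=u_1\in\Q$ and iterates
\begin{equation}\label{scpda}
\begin{aligned}
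u_{t+1}&=\arg\min_{u\in\Q}\sum_{k\le t}a_k\Big[\ip{\g_k}{u}+\frac\mu2\|u-w_k\|^2\Big],\\
w_{t+1}&=\frac{A_t}{A_{t+1}}w_t+\frac{a_{t+1}}{A_{t+1}}u_{t+1}.
\end{aligned}
\end{equation}
It satisfies $\E\Delta(w_t)=O(G^2/(\mu t))$; see also \citet[Corollary 5]{cutkosky19}. Tao et al.\ observe that the first line is a projected average of gradient steps. We keep this two-line structure, and we use the telescoping argument for PA from \citet{ns15} and \citet{cutkosky19}.

For unknown $\mu$, the multistage method of \citet{jn14} returns a point with error $O(G^2\log T/(\mu T))$ after a prescribed number $T$ of queries. \citet{ch22} reduce the loss to double-logarithmic factors for bounded oracles. \citet{jtz26} remove it when exact function values and subgradients are available, using a bundle-level method that needs neither $G$ nor a bounded domain. These results concern outputs or selected centers, and do not give the same rate for all queries.

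Several of our tools have precedents. Judging a stepsize by the distance travelled is the idea of \citet{ch22}. Restarts of geometrically increasing length appear in \citet{jn14} and \citet{hk14}. Pulling each step toward the starting point is the stabilization of \citet{fang20}. Our direction update resembles the noisy power method \citep{hp14}. The lower bound builds on the principle that accurate queries carry little information \citep{rr11,hk14}. The new ingredients are the tilt, the potential that couples it to the stepsize, and a bound on how fast any method can pass through successive values of $\mu$.

\section{Proposed T-PDA Algorithm}

The difficult objective has a long, almost flat valley in an unknown direction. A slope $\varepsilon$ becomes visible in an ordinary gradient average after about $\varepsilon^{-2}$ queries. By that time, an optimal method must already be moving at the scale of the valley. It cannot raise its scale abruptly, since the valley may be short.

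T-PDA therefore looks for flat directions in advance. It runs on $f-\ip v\cdot$, where the \textit{tilt} $v$ has norm of order $t^{-1/2}$. Such a tilt costs only $O(1/(\mu t))$, whatever $\mu$ is. If the tilt moves the iterates far, the stepsize is doubled. If it does not, the small part of $v$ that the subgradients fail to cancel indicates a better direction.

Throughout,
\[
K=10^{100},\qquad \kappa=K^{-10},\qquad\gamma=10^{-3}.
\]
These values are chosen to make the inequalities easy to check. All proofs are in the supplementary material.

\subsection{Tilted Averaging and the Exit Test}

Algorithm 1 is the inner loop. Its indices are local to the pass. When the projection is inactive, step 5 reads $u_{i+1}=y-\frac{\eta n}{n+i}\sum_{l\le i}(\g_l-v)$, which is DA.

\begin{algorithm}[ht]
\caption{One pass}
\begin{algorithmic}[1]
\REQUIRE anchor $y\in\Q$, integer $n\ge K^4$, tilt $v$ with $\|v\|\le\tau:=K^2/\sqrt n$, stepsize $\eta>0$, and a positive limit on the number of queries.
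\STATE Set $r=K\eta\sqrt n$, $b=\kappa n$, $w_0=u_1=y$.
\FOR{$i=1,2,\dots$}
\STATE Primal averaging: $w_i=\dfrac{(b+i-1)w_{i-1}+u_i}{b+i}$.
\STATE Query $\g_i$ at $w_i$.
\STATE Gradient descent averaging: $u_{i+1}=P\Big[\dfrac{(n+i-1)u_i+y-\eta n(\g_i-v)}{n+i}\Big]$.
\STATE Stop if $\|u_{i+1}-y\|>r$ (an \textit{exit}) or if the limit is reached.
\ENDFOR
\ENSURE the length $N$, the last query $w_N$ and the residual $s_N$, where\\
$s_l=\frac{n+l-1}{\eta n}(u_l-y)-(\g_l-v)$.
\end{algorithmic}
\end{algorithm}

In the next two lemmas we condition on the history before the pass.

\medskip\noindent{\bf Lemma 1.} There is a random variable $e\ge\tau r$ with $(\E e^2)^{1/2}\le2K^3\eta$ such that, for all $1\le l\le N$ and $x\in\Q$,
\[
(b+l)[f(w_l)-f(y)]+l\,[f(y)-f(x)+\ip v{x-y}]
\le\Big\langle s_l+\sum_{i\le l}\xi_i,\,x-y\Big\rangle+(n+l)e .
\]

For the analysis only, define the target accuracy and the safe stepsize by
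\[
\Omega=B(\tau/\kappa)^\nu,\qquad\eta^\circ=\kappa\Delta(y)+\Omega .
\]
Then $\Omega\ge1/n$. Taking $s=\tau/\kappa$ in \eqref{growth} gives
\begin{equation}\label{tiltcost}
\tau\|w-w_*\|\le\kappa(\Delta(w)+\Omega)\qquad(w\in\Q).
\end{equation}

\noindent{\bf Lemma 2.} If $\eta\ge\eta^\circ$, the pass exits with probability at most $1/4$, whatever the query limit.

\subsection{T-PDA and Individual Convergence}

For $t\ge1$ let
\begin{equation}\label{Lp}
L_p(t)=\min\{m\in\mathbb N:\ m\ge1000,\ t^{2/m}\le m\,t^{1-2/p}\}.
\end{equation}
An integer $m$ that is admissible for $t$ is admissible for every smaller $t\ge1$, so $L_p$ is nondecreasing. For $p>2$ it is bounded by $\max\{1000,\lceil2/(1-2/p)\rceil\}$. For $p=2$ it is $O(\log t/\log\log t)$.

\begin{algorithm}[ht]
\caption{T-PDA}
\begin{algorithmic}[1]
\STATE Choose $y\in\Q$. Set $\eta=1$, $z=0$, $n=K^4$.
\FOR{rounds $k=0,1,\dots$}
\STATE Set $m=L_p(n)$, $\tau=K^2/\sqrt n$, and $v=\pm\tau z$ with a uniformly random sign.
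\STATE Run passes $j=1,2,\dots$ with the same $(y,n,v)$ and stepsizes $\eta_j=2^{j-1}\eta$. Each may use what remains of a budget of $mn$ queries. Stop after $m$ exits or when the budget is spent. Spend any unused queries at $y$ and ignore their answers.
\STATE Let $X$ be the number of exits, and let $(N_j,w^j,s^j)$ be the output of pass $j$. Set
\[
q=\frac1{mn}\sum_js^j,\qquad\zeta=\frac1{mn}\sum_i\chi_i\g_i .
\]
Here $i$ ranges over the queries of all passes of this round, and the $\chi_i$ are independent standard Gaussian scalars.
\STATE Anchor: $y'=y+\frac1{2mn}\sum_j(\kappa n+N_j)(w^j-y)$.
\STATE Stepsize: $\eta'=\max\{2^{X-1}\eta,\,1/n\}$.
\STATE Direction: $z'=\frac13\big(\theta_0z+\theta_1\frac q{\|q\|}+\theta_2\frac\zeta{\|\zeta\|}\big)$, where the $\theta$'s are independent and uniform on $[-1,1]$, and $0/0=0$.
\STATE Replace $(y,\eta,z,n)$ by $(y',\eta',z',\lceil1.004\,n\rceil)$.
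\ENDFOR
\end{algorithmic}
\end{algorithm}

A round has at most $m$ passes, so $\sum_j(n+N_j)\le2mn$. Hence $y'$ is a convex combination of points of $\Q$. Also $\|z\|\le1$ at all times. The sequence $(w_t)$ in Definition 2 consists of \emph{all} queries of Algorithm 2, in order. The method stores $O(1)$ vectors and makes at most one projection per query.

We now fix a round and condition on its initial state. Primes refer to the next round. Write
\[
\Delta=\Delta(y),\qquad h=w_*-y,\qquad\Gamma=\Delta+\tau|\ip zh|,\qquad\bar e=\max_je_j,
\]
where $e_j$ is the variable of Lemma 1 for pass $j$. Finally, put
\[
W=\tau\max\Big\{|\ip zh|,\ \frac{|\ip qh|}{\|q\|},\ \frac{|\ip\zeta h|}{\|\zeta\|}\Big\}.
\]

\noindent{\bf Lemma 3.} Every query of the round has error at most $\Delta+\bar e/\kappa$. Moreover $\Delta'\le\Delta+\bar e$, $\tau\|y'-y\|\le\bar e$, and
\[
\E\eta'\le\tfrac34\eta+3\eta^\circ,\qquad
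\E\bar e\le8K^3\E\eta',\qquad
\E[\bar e^2/\eta']\le32K^6\E\eta' .
\]

\noindent{\bf Lemma 4.} Suppose that $\Delta>0$ and
\begin{equation}\label{slope}
\Delta\ge100\,(mn)^{1/p-1}\|h\| .
\end{equation}
There is an event $\mathcal G$ of probability at least $0.3$, not depending on the $\theta$'s, such that on $\mathcal G\cap\{\bar e\le\gamma\Delta\}$ at least one of the following holds:
\[
\text{(a) }\Delta'\le0.9\Delta,\qquad
\text{(b) }\eta'\ge2^{m-1}\eta,\qquad
\text{(c) }W\ge\sqrt K\,\Gamma .
\]

\noindent{\bf Remark 1.} Lemma 4 is the central step: a round improves the anchor, the stepsize or the direction. It is also the only place where the $p$-th moment is used. For $p>2$, condition \eqref{slope} admits slopes polynomially smaller than $n^{-1/2}$. This gives the method a number of rounds proportional to $\log n$ in which to prepare for a valley.

\medskip
The three kinds of progress are measured by one potential,
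\[
\Psi=\Delta\Big(\frac\Delta\eta\Big)^{1/m}\Big(\frac\Delta\Gamma\Big)^\gamma,\qquad V=\Psi+K^8\eta,
\]
with $\Psi=0$ when $\Delta=0$.

\medskip\noindent{\bf Lemma 5.} We have $\Delta\le2V+\Omega$ and $\E V'\le0.99V+K^9\Omega$.

\medskip\noindent{\bf Theorem 1.} There is an absolute constant $C$ with the following property. Under Assumption 1, for every $\mu\ge0$, every $\mu$-strongly convex $f$ and every $t\ge1$, T-PDA satisfies
\[
\cE(t)\le C\min\bigg\{GD\sqrt{\frac{L_p(t)}t},\ \frac{G^2L_p(t)}{\mu t}\bigg\}.
\]

\noindent{\bf Corollary 1.} (1) If $p>2$, then with a constant $C_p$ depending only on $p$,
\[
\cE(t)\le C_p\min\Big\{\frac{GD}{\sqrt t},\ \frac{G^2}{\mu t}\Big\}.
\]
(2) If $p=2$, then $\cE(t)=O\big(\frac{G^2}{\mu t}\cdot\frac{\log t}{\log\log t}\big)$.

\medskip\noindent{\bf Remark 2.} The constant does not depend on $d$ or on the ratio $G/(\mu D)$, and there is no burn-in period depending on $\mu$. The value of $C$ given by the proof is enormous. Theorem 1 determines the order of convergence and is not a recommendation for tuning.

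\section{The Finite-Variance Setting}

We now show that the logarithm in Corollary 1(2) cannot be avoided. First, it is not caused by heavy tails or by Definition 2 alone.

\medskip\noindent{\bf Proposition 1.} Under Assumption 1 with $p=2$, SC-PDA \eqref{scpda} with the correct $\mu$ satisfies $\cE(t)\le168\,G^2/(\mu t)$ for all $t\ge1$.

\medskip\noindent{\bf Theorem 2.} There are absolute constants $c>0$ and $T_*$ with the following property. Let $T\ge T_*$, let $\Q$ be the unit ball of $\mathbb R^d$ with $d\ge T^2$, and let $G=3$. For every randomized method there are a modulus $\mu\in[T^{-1/2},1/2]$, a $\mu$-strongly convex $f$, and an oracle satisfying Assumption 1 with $p=2$, such that
\begin{equation}\label{lower1}
\PP\Big(\exists\,t\in\big[\tfrac T{\log T},T\big]:\ \Delta(w_t)\ge\frac{cG^2}{\mu t}\cdot\frac{\log T}{\log\log T}\Big)\ge\frac1{10}.
\end{equation}
Moreover, for some deterministic $t\in[T/\log T,T]$,
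\begin{equation}\label{lower2}
\cE(t)\ge\frac{cG^2}{\mu t}\cdot\frac{\log T}{(\log\log T)^2}.
\end{equation}

\noindent{\bf Corollary 2.} Fix $p\in[2,\infty]$. A dimension-free guarantee $\cE(t)=O(G^2/(\mu t))$, uniform in $\mu$, is attainable without knowing $\mu$ if and only if $p>2$. For $p=2$, the smallest possible loss is a factor $(\log t)^{1-o(1)}$.

\medskip\noindent{\bf Remark 3.} In the hard instance, rare large gradients hide the direction of the valley until time $T/\log T$. The method then has only $O(\log\log T)$ doublings of time in which to pass through about $\log T$ possible values of $\mu$. A method that moves this fast overshoots for one of these values. The proof uses the supremum in Definition 2. It gives no lower bound for the weaker quantity $\E\Delta(w_t)$.

\section{Conclusion}

We have determined when optimal individual convergence requires knowledge of the strong convexity modulus. With more than two moments it does not, and one averaging method is optimal for convex and strongly convex objectives at once. With only two moments, every method that is not given the modulus loses almost a full logarithm.

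For $p=2$, our upper and lower bounds on $\cE(t)$ still differ by a factor $\log\log t$. T-PDA also uses $G$ and $p$, and its present constants are too large for meaningful experiments. Removing these limitations is left open.

\clearpage
\section{Supplementary Material}

We write $\|Z\|_{L^2}=(\E Z^2)^{1/2}$ and often use $\sum_{i\ge1}(n+i)^{-2}\le1/n$. If $Z_i$ are martingale differences with $\E Z_i^2\le\sigma^2$, then
\begin{equation}\label{maximal}
\Big\|\sup_l\frac{|Z_1+\dots+Z_l|}{n+l}\Big\|_{L^2}\le\frac{4\sigma}{\sqrt n}.
\end{equation}
Indeed, with $S_l=\sum_{i\le l}Z_i/(n+i)$ we have $\sum_{i\le l}Z_i=(n+l)S_l-\sum_{i<l}S_i$. So the supremum is at most $2\sup_l|S_l|$, and Doob's $L^2$ inequality applies.

Within a pass, the event $\{i\le N\}$ is determined before $\g_i$ is drawn. All summands with $i>N$ are taken to be zero.

\subsection{Proof of Lemma 1}

Put
\[
\lambda=\frac1{\eta n},\qquad\rho_i=\lambda(n+i),\qquad d_i=\g_i-v,\qquad\tilde d_i=d_i+\lambda(u_i-y).
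\]
Then $u_{i+1}=P[u_i-\tilde d_i/\rho_i]$. For $i\le N$ we have $\|u_i-y\|\le r$. Since $\tau\le1$ and $\lambda r=K/\sqrt n\le1$, the conditional second moments of $\xi_i$, $d_i$ and $\tilde d_i$ are at most $1$, $4$ and $9$.

The PA step gives $(b+i-1)(w_i-w_{i-1})=u_i-w_i$. By convexity,
\[
(b+i-1)[f(w_i)-f(w_{i-1})]+f(w_i)-f(x)\le\ip{\nabla f(w_i)}{u_i-x}.
\]
Summing over $i$, we get
\begin{equation}\label{pa}
(b+l)[f(w_l)-f(x)]-b[f(y)-f(x)]\le\sum_{i\le l}\ip{\nabla f(w_i)}{u_i-x}.
\end{equation}

Next let $c_i=\ip{\tilde d_i}{u_i-u_{i+1}}$. Since $P$ is nonexpansive, $c_i\le\|\tilde d_i\|^2/\rho_i$. The optimality condition for the projection gives
\[
\ip{\tilde d_i}{u_i-x}\le\frac{\rho_i}2\big(\|u_i-x\|^2-\|u_{i+1}-x\|^2\big)+c_i .
\]
Subtract $\lambda\ip{u_i-y}{u_i-x}\ge\frac\lambda2(\|u_i-x\|^2-\|y-x\|^2)$ and sum, using $\rho_i-\lambda=\rho_{i-1}$. For $0\le l\le N$ this yields
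\begin{equation}\label{regret}
\sum_{i\le l}\ip{d_i}{u_i-x}\le\frac{\rho_l}2\big(\|y-x\|^2-\|u_{l+1}-x\|^2\big)+\sum_{i\le l}c_i .
\end{equation}

For $i<N$, both $u_i$ and $u_{i+1}$ lie within distance $r$ of $y$. Therefore
\[
c_i\le\bar c_i:=\min\{\|\tilde d_i\|^2/\rho_i,\ 2r\|\tilde d_i\|\}.
\]
Apply \eqref{regret} with $l-1$ in place of $l$. Its first term on the right is at most $\rho_{l-1}\ip{u_l-y}{x-y}$. Adding $\ip{d_l}{u_l-x}\le r\|d_l\|-\ip{d_l}{x-y}$, we obtain
\[
\sum_{i\le l}\ip{d_i}{u_i-x}\le\ip{s_l}{x-y}+\sum_{i<l}\bar c_i+r\|d_l\| .
\]
Now substitute $\nabla f(w_i)=d_i+v-\xi_i$ in \eqref{pa}. In the terms containing $v-\xi_i$, write $u_i-x=(u_i-y)-(x-y)$. This gives the stated inequality with
\[
e=\sum_{i\le N}\frac{\bar c_i}{n+i}+r\max_{i\le N}\frac{\|d_i\|}{n+i}+\tau r
+\max_{l\le N}\frac{|\sum_{i\le l}\ip{\xi_i}{u_i-y}|}{n+l}.
\]

It remains to bound the four terms in $L^2$. In the first, the conditional means sum to at most $9/(\lambda n)=9\eta$, and the martingale part has norm at most $6r/\sqrt n=6K\eta$. The second has norm at most $2K\eta$, since a maximum of squares is at most their sum. The third equals $K^3\eta$. The fourth has norm at most $4K\eta$ by \eqref{maximal}. The total is at most $2K^3\eta$. \hfill$\square$

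\subsection{Proof of Lemma 2}

By \eqref{tiltcost}, $\|y-w_*\|\le\eta^\circ/\tau\le\eta\sqrt n$. Let $F=f-\ip v\cdot$. Again by \eqref{tiltcost}, $F(w)-F(w_*)\ge-\Omega$ on $\Q$, and $F(y)-F(w_*)\le2\Delta(y)+\Omega$. Inequality \eqref{pa} also holds for the convex function $F$, so
\[
-\sum_{i\le N}\ip{\nabla f(w_i)-v}{u_i-w_*}\le b(2\Delta(y)+\Omega)+(b+N)\Omega\le2(n+N)\eta .
\]
Use this in \eqref{regret} with $l=N$ and $x=w_*$, and divide by $n+N$:
\[
\frac\lambda2\|u_{N+1}-w_*\|^2\le\frac\eta2+2\eta+\sum_{i\le N}\frac{\|\tilde d_i\|^2}{\lambda(n+i)^2}
+\frac{|\sum_{i\le N}\ip{\xi_i}{u_i-w_*}|}{n+N}.
\]
For $i\le N$ we have $\|u_i-w_*\|\le(K+1)\eta\sqrt n$. By \eqref{maximal}, the right side has expectation at most $(\frac12+2+9+4(K+1))\eta\le5K\eta$. On an exit, the left side exceeds $(K-1)^2\eta/2$. By Markov's inequality, the probability of an exit is at most $10K/(K-1)^2\le1/4$. \hfill$\square$

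\subsection{Proof of Lemma 3}

Lemma 1 with $x=y$ gives $(b+l)[f(w_l)-f(y)]\le(n+l)\bar e$ in every pass. Since $(n+l)/(b+l)\le1/\kappa$, the bound on the queries follows. By convexity,
\begin{equation}\label{anchor}
2mn(\Delta'-\Delta)\le\sum_j(b+N_j)[f(w^j)-f(y)].
\end{equation}
Together with $\sum_j(n+N_j)\le2mn$, this gives $\Delta'\le\Delta+\bar e$. If $r_j$ is the radius of pass $j$, then $\tau\|w^j-y\|\le\tau r_j\le e_j$. Hence $\tau\|y'-y\|\le\bar e$.

Let $j_0\ge0$ be the least integer with $2^{j_0}\eta\ge\eta^\circ$, so that $2^{j_0}\eta\le\eta+2\eta^\circ$. Lemma 2 applies to every pass $j>j_0$. Thus $\PP(X\ge j_0+i)\le4^{-i}$, and
\[
\E2^X\le2^{j_0}\Big(1+\sum_{i\ge1}2^{i-1}4^{-i}\Big)=\tfrac32\,2^{j_0}.
\]
It follows that $\E\eta'\le\frac34\eta+\frac32\eta^\circ+\frac1n\le\frac34\eta+3\eta^\circ$.

There are at most $X+1$ passes. So $\eta_j\le2\eta'$ for each of them, and $\sum_j\eta_j\le4\eta'$. Whether pass $j$ takes place is known before it starts. Lemma 1 therefore gives
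\[
\E\bar e\le2K^3\,\E\sum_j\eta_j\le8K^3\E\eta',\qquad
\E\frac{\bar e^2}{\eta'}\le2\,\E\sum_j\frac{e_j^2}{\eta_j}\le8K^6\,\E\sum_j\eta_j\le32K^6\E\eta' .
\]
\hfill$\square$

\subsection{Proof of Lemma 4}

Number the queries of the round $i=1,\dots,mn$, and set $\g_i=\xi_i=d_i=0$ for the ignored ones. Put
\[
Y_i=\frac{\ip{\g_i}h}{mn},\qquad S=\sum_iY_i^2,\qquad M=\frac1{mn}\sum_i\ip{\xi_i}h .
\]
We claim that each of the following four events has probability at most $1/20$.

\smallskip\noindent(i) $\|q\|>60K/\sqrt n$. The norm of $s^j$ is at most $(n+N_j)K/\sqrt n$ plus the norm of the last $d_i$ of pass $j$. There are at most $m$ passes. By Cauchy--Schwarz,
\[
\E\|q\|\le\frac{2K}{\sqrt n}+\frac{\sqrt m}{mn}\Big(\E\sum_i\|d_i\|^2\Big)^{1/2}\le\frac{3K}{\sqrt n}.
\]
Markov's inequality gives the claim.

\smallskip\noindent(ii) $\|\zeta\|>20/\sqrt n$. This follows from $\E\|\zeta\|^2\le1/(mn)$.

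\smallskip\noindent(iii) $|\ip\zeta h|<\sqrt S/20$. Given the passes, $\ip\zeta h$ is a centered Gaussian of variance $S$.

\smallskip\noindent(iv) $M\ge\Gamma/4$ and $S\le(\Gamma/100)^2$. Assumption 1 and \eqref{slope} give
\[
\E\max_iY_i^2\le\Big(\sum_i\E|Y_i|^p\Big)^{2/p}\le(mn)^{2/p-2}\|h\|^2\le(\Gamma/100)^2 .
\]
For $p=\infty$ the resulting bound is immediate. Let $I$ be the first index at which $\sum_{i\le I}Y_i^2>(\Gamma/100)^2$, or $I=mn$ if there is none. Let $M_I$ be the martingale defining $M$, stopped at $I$. Its increments are the centered $Y_i$, so
\[
\E M_I^2\le\E\sum_{i\le I}Y_i^2\le(\Gamma/100)^2+\E\max_iY_i^2\le2(\Gamma/100)^2 .
\]
On event (iv) we have $M_I=M$. By Chebyshev's inequality, its probability is at most $32/10^4$.

\smallskip
Let $\mathcal G$ be the event that $\ip vh\ge0$ and none of (i)--(iv) occurs. Because of the random sign, $\PP(\mathcal G)\ge\frac12-\frac4{20}=0.3$. On $\mathcal G$ we have $\Delta+\ip vh=\Gamma$.

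Suppose that $\mathcal G$ holds, that $\bar e\le\gamma\Delta$, and that (a) and (b) both fail. Then $X<m$, so $\sum_jN_j=mn$. Apply Lemma 1 with $x=w_*$ at the end of each pass, sum over the passes, and use \eqref{anchor}. After division by $mn$,
\[
2(\Delta'-\Delta)+\Gamma\le\ip qh+M+2\bar e .
\]
Since $\Delta'>0.9\Delta$ and $\Delta\le\Gamma$, we get $\ip qh+M\ge\Gamma/2$.

If $\ip qh\ge\Gamma/4$, the failure of (i) gives $W\ge K\Gamma/240$. Otherwise $M\ge\Gamma/4$. The failure of (iv) then gives $\sqrt S>\Gamma/100$, and the failure of (ii) and (iii) gives $W\ge K^2\Gamma/40000$. In both cases (c) holds. \hfill$\square$

\subsection{Proof of Lemma 5}

If $\Delta\le\eta$, then $\Delta\le V$. If $\Delta<\tau\|h\|$, then \eqref{tiltcost} gives $\Delta\le\Omega$. In the remaining case $\Delta>\eta$ and $\Gamma\le2\Delta$, so $\Psi\ge\Delta/2$. This proves the first claim.

For the second, define the nondecreasing function
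\[
\psi(\delta)=\delta\Big(\frac\delta{\eta'}\Big)^{1/m}\Big(\frac\delta{\delta+\tau'|\ip{z'}{h'}|}\Big)^\gamma,\qquad\psi(0)=0 .
\]
If $\Delta'\ge\eta'$, then $\Psi'\le\psi(\Delta')$ because $m'\ge m$. Otherwise $\Psi'\le\eta'$. Hence
\begin{equation}\label{psi}
\Psi'\le\psi(\Delta')+\eta' .
\end{equation}
Let $\mathcal S=\{\bar e\le\gamma\Delta\}$. This event does not depend on the $\theta$'s, and it is empty if $\Delta=0$.

\medskip\noindent\textit{Outside $\mathcal S$.} Here $\Delta'\le2\bar e/\gamma$. Since $\psi(\delta)\le\delta+\delta^2/\eta'$, Lemma 3 gives
\[
\E[\psi(\Delta')\mathbf 1_{\mathcal S^c}]\le\Big(\frac{16K^3}\gamma+\frac{128K^6}{\gamma^2}\Big)\E\eta'\le(K^7-1)\E\eta' .
\]

\noindent\textit{On $\mathcal S$, when \eqref{slope} fails.} By \eqref{Lp}, $n^{1/m}(mn)^{1/p-1}\le n^{-1/2}$. We also have $\Delta'\le\min\{1,2\Delta\}$ and $\eta'\ge1/n$. Therefore
\[
\psi(\Delta')\le2\Delta\,n^{1/m}\le200\|h\|/\sqrt n\le\tau\|h\|\le\eta^\circ .
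\]

\noindent\textit{On $\mathcal S$, when \eqref{slope} holds.} Let $\delta=\max\{\Delta',0.9\Delta\}\le(1+\gamma)\Delta$ and $\hat\Gamma=\delta+\tau'|\ip{z'}{h'}|$. Since $\tau'\ge\tau/2$ and $\tau\|h'-h\|\le\gamma\Delta$,
\[
\hat\Gamma\ge0.9\Delta+\tfrac12\big(\tau|\ip{z'}h|-\gamma\Delta\big)\ge\tfrac12\max\{\Delta,\tau|\ip{z'}h|\}.
\]
Let $\E_\theta$ denote expectation over the $\theta$'s alone. If $W>0$, then $\tau\ip{z'}h$ is the sum of a uniform variable on $[-W/3,W/3]$ and an independent variable. So its absolute value is at most $sW/3$ with probability at most $s$. Integrating gives
\[
\E_\theta(\tau|\ip{z'}h|)^{-\gamma}\le\frac{(3/W)^\gamma}{1-\gamma}.
\]
Consequently, whether or not $W>0$,
\[
\E_\theta\hat\Gamma^{-\gamma}\le\frac1{1-\gamma}\Big(\frac6{\max\{\Delta,W\}}\Big)^\gamma .
\]
Using $\psi(\Delta')\le\psi(\delta)$, we obtain
\[
\frac{\E_\theta\psi(\Delta')}\Psi\le\frac{12^\gamma}{1-\gamma}\cdot
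\Big(\frac\delta\Delta\Big)^{1+\frac1m+\gamma}\cdot
\Big(\frac\eta{\eta'}\Big)^{\frac1m}\cdot
\Big(\frac\Gamma{2\max\{\Delta,W\}}\Big)^\gamma .
\]
The last three factors are at most $(1+\gamma)^2$, $2^\gamma$ and $1$, because $1/m\le\gamma$, $\eta'\ge\eta/2$ and $\Gamma\le\Delta+W$. So the right side is at most $(1+\gamma)^224^\gamma/(1-\gamma)<1.01$.

On $\mathcal G$, Lemma 4 makes one of these three factors at most $0.9$. In case (a) it is the first. In case (b) it is the second. In case (c) it is the third, since $K^{-\gamma/2}=10^{-0.05}<0.9$. Hence
\[
\E[\psi(\Delta')\mathbf 1_{\mathcal S}]\le1.01\,(1-0.1\cdot0.3)\,\Psi\le0.98\Psi .
\]

\noindent\textit{Combining the cases.} By \eqref{psi}, $\E\Psi'\le0.98\Psi+\eta^\circ+K^7\E\eta'$. Lemma 3 then gives
\[
\E V'\le0.98\Psi+\eta^\circ+(K^8+K^7)(\tfrac34\eta+3\eta^\circ)\le0.98V+4K^8\eta^\circ .
\]
By the first claim, $\eta^\circ\le2\kappa V+2\Omega$. Since $\kappa=K^{-10}$, the lemma follows. \hfill$\square$

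\subsection{Proof of Theorem 1}

Subscripts $k$ now denote rounds. We have $1.004\le n_{k+1}/n_k\le1.005$ and $\Omega_k=BK^{12\nu}n_k^{-\nu/2}$. Thus $\Omega_k\le1.005\,\Omega_{k+1}$. Also $V_0\le1+K^8\le K^{10}\Omega_0$. Since $1.005(0.99+1/K)<1$, Lemma 5 and induction give
\[
\E V_k\le K^{10}\Omega_k\qquad(k\ge0).
\]
By Lemmas 3 and 5, the largest error among the queries of round $k$ has expectation at most
\[
2\E V_k+\Omega_k+8K^{13}\E\eta_{k+1}\le K^{16}\Omega_k .
\]
The numbers $\Omega_k$ decrease geometrically. If query $t$ belongs to round $k$, summing over this and all later rounds gives $\cE(t)\le C'Bn_k^{-\nu/2}$, with $C'$ absolute.

It remains to compare $n_k$ with $t$. We have $t\le\sum_{j\le k}m_jn_j\le251\,m_kn_k$. If $k\ge1$, then $t\ge m_{k-1}n_{k-1}\ge n_k$, so $m_k\le L_p(t)$. If $k=0$, then $m_0=1000\le L_p(t)$. In both cases $1/n_k\le251L_p(t)/t$, and so
\[
\cE(t)\le251\,C'B\,\big(L_p(t)/t\big)^{\nu/2}.
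\]
The algorithm does not depend on $(\nu,B)$, so both choices in \eqref{growth} apply. Undoing the rescaling proves Theorem 1. Corollary 1 follows from the bounds on $L_p$ stated after \eqref{Lp}. \hfill$\square$

\subsection{Proof of Proposition 1}

This is the standard follow-the-leader argument, combined with Doob's inequality. Let $\ell_k(u)=\ip{\g_k}u+\frac\mu2\|u-w_k\|^2$ and $\Phi_k=\sum_{i\le k}a_i\ell_i$. By strong convexity, for $u\in\Q$,
\[
\Phi_k(u)\ge\Phi_{k-1}(u_k)+a_k\ell_k(u_k)+a_k\ip{\nabla\ell_k(u_k)}{u-u_k}+\frac{\mu A_k}2\|u-u_k\|^2 .
\]
Since $a_k^2\le2A_k$ and $\|\nabla\ell_k(u_k)\|\le\|\g_k\|+2$, the last two terms sum to at least $-(\|\g_k\|+2)^2/\mu$. Take $u=u_{k+1}$ and sum. Using $\Phi_k(w_*)\ge\Phi_k(u_{k+1})+\frac{\mu A_k}2\|u_{k+1}-w_*\|^2$, we get
\[
\sum_{i\le k}a_i[\ell_i(u_i)-\ell_i(w_*)]+\frac{\mu A_k}2\|u_{k+1}-w_*\|^2\le\frac1\mu\sum_{i\le k}(\|\g_i\|+2)^2 .
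\]
The argument for \eqref{pa}, with weights $a_i$ and strong convexity, gives
\[
A_k\Delta(w_k)\le\sum_{i\le k}a_i\Big[\ip{\nabla f(w_i)}{u_i-w_*}-\frac\mu2\|w_i-w_*\|^2\Big].
\]
With $M_k=-\sum_{i\le k}a_i\ip{\xi_i}{u_i-w_*}$, the two bounds combine to
\[
A_k\Big[\Delta(w_k)+\frac\mu2\|u_{k+1}-w_*\|^2\Big]\le\frac1\mu\sum_{i\le k}(\|\g_i\|+2)^2+M_k .
\]
Taking expectations shows that $\E\|u_k-w_*\|^2\le36/(\mu^2k)$. This also holds for $k=1$, since $\mu\le2$. Hence $\E M_k^2\le36k^2/\mu^2$. By Doob's inequality,
\[
\E\max_{t\le k\le2t}\Delta(w_k)\le\frac{18t+24t}{\mu A_t}\le\frac{84}{\mu t}.
\]
Summing over $t,2t,4t,\dots$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem 2}

Set
\[
\Lambda=\frac{10^{-5}\log T}{\log\log T},\qquad
\varepsilon=\sqrt{\frac{16\Lambda}T},\qquad
T_0=\Big\lfloor\frac1{100\varepsilon^2}\Big\rfloor,\qquad
J=\Big\lfloor\log_2\frac1{2\varepsilon}\Big\rfloor .
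\]
For large $T$ we have $\Lambda\ge1$, $\varepsilon\le1/2$, $J\ge\frac12\log T$, and $\max\{T/\log T,\,9600\Lambda\}\le T_0\le T/2$.

\medskip\noindent\textit{The instances.} Fix a coordinate $i$, to be chosen below, and put $a(w)=\max\{w^{(i)}-\varepsilon,0\}$. For $0\le\mu\le1/2$ define
\[
f_\mu(w)=\frac12\|w\|^2-2\varepsilon w^{(i)}-\frac{1-\mu}2a(w)^2 .
\]
Its $i$-th partial derivative is $w^{(i)}-2\varepsilon$ where $a(w)=0$, and $\mu a(w)-\varepsilon$ elsewhere. Thus $f_\mu$ is $\mu$-strongly convex. For $\mu\ge2\varepsilon$, its minimizer has $i$-th coordinate $\varepsilon+\varepsilon/\mu\le1$ and all other coordinates zero. Strong convexity then gives
\begin{equation}\label{gap}
(\mu a(w)-\varepsilon)^2\le2\mu\,\Delta(w).
\end{equation}

The oracle returns $w^{(l)}$ in every coordinate $l\ne i$. In coordinate $i$ it answers as follows.
\begin{itemize}
\item If $a(w)=0$, it returns $w^{(i)}-2/\varepsilon$ with probability $\varepsilon^2$, and $w^{(i)}$ otherwise.
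\item If $a(w)>0$, it returns a random sign with mean $\mu a(w)-\varepsilon$.
\end{itemize}
This oracle is unbiased and satisfies $\E\|\g\|^2\le9$. Let $\PP_\mu$ be the law of the run on $f_\mu$. The law $\PP_0$ is used only as a reference. In this proof we write $a_t=a(w_t)$.

\medskip\noindent\textit{Hiding the coordinate.} Run the method for $T_0$ steps with the answers $\g_t=w_t$. Each query has at most $\varepsilon^{-2}$ coordinates larger than $\varepsilon$, and $T_0\varepsilon^{-2}\le d/100$. So there is a coordinate $i$ that exceeds $\varepsilon$ during this run with probability at most $1/100$. We fix this $i$.

With the same seed, the true run agrees with this one until coordinate $i$ exceeds $\varepsilon$ or a rare answer occurs. Since $T_0\varepsilon^2\le1/100$,
\begin{equation}\label{hidden}
\PP_\mu(a_1=\dots=a_{T_0}=0)\ge0.98\qquad\text{for all }\mu .
\end{equation}

\noindent\textit{Each value of $\mu$ takes time.} Let $\mu_j=2^{-j}$ for $1\le j\le J$. These values lie in $[2\varepsilon,1/2]\subset[T^{-1/2},1/2]$. Suppose, for a contradiction, that for every such $j$,
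\begin{equation}\label{contra}
\PP_{\mu_j}\big(\mu_j\,t\,\Delta(w_t)\le\Lambda\ \text{ for all }T_0\le t\le T\big)\ge0.9 .
\end{equation}
Put $H_t=\sum_{s\le t}a_s^2$. For $0\le j\le J$, let $\sigma_j$ be the first $t\le T$ with $4^{-j}H_t\ge1/100$, or $\infty$ if there is none. These times are nondecreasing in $j$. For $j\ge1$ define
\[
E_j=\Big\{T_0<\sigma_{j-1}\le\sigma_j\le T\ \text{ and }
\sum_{\sigma_{j-1}<t\le\sigma_j}\frac1t\ge\frac1{9600\Lambda}\Big\}.
\]

We claim that for $\mu=\mu_j$, the events in \eqref{hidden} and \eqref{contra} together imply $E_j$. The first gives $\sigma_{j-1}>T_0$. The second, with \eqref{gap}, gives
\[
(\mu_ja_t-\varepsilon)^2\le2\Lambda/t\qquad(T_0\le t\le T).
\]
For $t\ge T/2$ the right side is at most $\varepsilon^2/4$, so $\mu_ja_t\ge\varepsilon/2$. Hence $\mu_j^2H_T\ge T\varepsilon^2/8=2\Lambda$, and $\sigma_j\le T$. For all $T_0\le t\le T$ we also get
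\[
\mu_j^2a_t^2\le4\Lambda/t+2\varepsilon^2\le36\Lambda/t .
\]
By the definition of the two stopping times,
\[
\frac3{400}\le\mu_j^2\big(H_{\sigma_j}-H_{\sigma_{j-1}-1}\big)\le36\Lambda\sum_{t=\sigma_{j-1}}^{\sigma_j}\frac1t .
\]
The last sum is therefore at least $1/(4800\Lambda)$, and its first term is at most $1/T_0\le1/(9600\Lambda)$. This proves the claim, and so $\PP_{\mu_j}(E_j)\ge0.88$.

\medskip\noindent\textit{Passing to one measure.} The event $E_j$ is determined by the seed and the answers at times $t<\min\{\sigma_j,T\}$. Given the past, the laws of an answer under $\PP_{\mu_j}$ and $\PP_0$ coincide if $a_t=0$. If $a_t>0$, they differ only in a random sign, whose mean is $\mu_ja_t-\varepsilon$ under the first law and $-\varepsilon$ under the second. Their Kullback--Leibler divergence is at most their $\chi^2$-divergence, which is
\[
\frac{\mu_j^2a_t^2}{1-\varepsilon^2}\le\frac43\mu_j^2a_t^2 .
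\]
Before time $\sigma_j$, these quantities sum to at most $4/300$ on every path. The chain rule and Pinsker's inequality give
\[
\PP_0(E_j)\ge0.88-\sqrt{2/300}\ge\frac34\qquad(1\le j\le J).
\]
The intervals $(\sigma_{j-1},\sigma_j]$ are disjoint. Taking expectations under $\PP_0$,
\[
\frac34\cdot\frac J{9600\Lambda}\le\sum_{T_0<t\le T}\frac1t\le\log\frac T{T_0}\le\log\log T .
\]
Thus $\Lambda\ge\log T/(25600\log\log T)$, which contradicts the choice of $\Lambda$. So \eqref{contra} fails for some $\mu=\mu_j$, and this proves \eqref{lower1}.

\medskip\noindent\textit{The bound in expectation.} Let $\mathcal T$ be the set of times $T_0,2T_0,4T_0,\dots$ that do not exceed $T$. For large $T$, $|\mathcal T|\le2\log\log T$. For the value of $\mu$ just found,
\[
\frac\Lambda{10}\le\E\max_{T_0\le s\le T}\mu s\,\Delta(w_s)\le\sum_{t\in\mathcal T}2\mu t\,\cE(t).
\]
Hence $\mu t\,\cE(t)\ge\Lambda/(40\log\log T)$ for some $t\in\mathcal T$, which is \eqref{lower2}. Corollary 2 follows from \eqref{lower2} and Corollary 1. \hfill$\square$

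\end{document}
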